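\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\KL}{{\rm KL}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Superconcentration and the averaged Gibbs measure]{Superconcentration and the averaged Gibbs measure. A variance bound and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what the disorder-averaged Gibbs measure $\nu$ of a finite Gaussian field, with arbitrary mean and covariance, says about the fluctuations of its free energy $F_\beta$. The answer involves a testing problem: shift the Gaussian noise, with strength $\lambda$, towards an independent state drawn from $\nu$. For finite $\beta$, we show that $\beta^2\Var(F_\beta)$ is at most twice the relative entropy created by the shift of strength $\beta$. Conversely, if $\lambda^2(\Var(F_\beta)+\beta^{-2})\leq\kappa^2<1$, with $\beta=\infty$ allowed, then the Bhattacharyya distance created by the shift of strength $\lambda$ is at most $C_\kappa\lambda^2\Var(F_\beta)$. The factor $2$ and the threshold $1$ are optimal. In particular, for a square integrable convex function $f$ and independent standard Gaussian vectors $G,G'$, the total variation distance between $G+\nabla f(G')$ and $G$ is at most a universal multiple of the standard deviation of $f(G)$.
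\end{abstract}
\maketitle

\section{Introduction}

The free energy of a Gaussian field often fluctuates much less than Poincar\'e's inequality predicts. This is superconcentration in the sense of Chatterjee \cite{Cha}. In \cite{Tan}, Tanguy approaches it through an inverse, integrated, curvature criterion, and isolates along the way a general variance bound which is our starting point.

Let $X_i=b_i+\langle v_i,G\rangle$, $1\leq i\leq n$, where $G$ follows the standard Gaussian measure $\gamma$ on $\R^d$. The covariance matrix is $M_{ij}=\langle v_i,v_j\rangle$. For $0<\beta<\infty$ set
\[
Z_\beta=\sum_i e^{\beta X_i},\qquad F_\beta=\frac1\beta\log Z_\beta,\qquad p_i=\frac{e^{\beta X_i}}{Z_\beta},\qquad \nu_i=\E[p_i].
\]
For $\beta=\infty$, let $F_\infty=\max_iX_i$ and let $p$ be uniform on the maximizers. We call $\nu$ the \emph{averaged Gibbs measure}; it depends on $\beta$. Integrating an estimate of Chatterjee, Tanguy obtains, when all the $M_{ij}$ are nonnegative,
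\begin{equation}\label{eq.tanguy}
\Var(F_\beta)\leq\frac1{2\beta^2}\sum_{i,j}\nu_i\nu_je^{2\beta^2M_{ij}}.
\end{equation}
The right hand side depends only on $M$ and on the law of a single replica. What do these data really know about the variance? In particular, does \eqref{eq.tanguy} have a converse?

To answer, draw a state $\tau$ from $\nu$, independently of $G$, and plant it in the noise with strength $\lambda>0$. The vector $G+\lambda v_\tau$ has density
\[
h_\lambda(x)=\sum_i\nu_i\,e^{\lambda\langle v_i,x\rangle-\lambda^2|v_i|^2/2}
\]
with respect to $\gamma$. Distinguishing it from $G$ is a testing problem of the kind studied in \cite{ABDL}. We measure how easy this is by the Bhattacharyya distance, the relative entropy and the R\'enyi divergence of order two:
\begin{gather*}
B(\lambda)=-\log\int\sqrt{h_\lambda}\,d\gamma,\qquad D(\lambda)=\int h_\lambda\log h_\lambda\,d\gamma,\\
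R(\lambda)=\log\int h_\lambda^2\,d\gamma=\log\sum_{i,j}\nu_i\nu_je^{\lambda^2M_{ij}}.
\end{gather*}
These numbers depend only on $\lambda$, $\nu$ and $M$. We also write $\KL(\cdot\,|\,\cdot)$ for relative entropy and $\pi_{ij}=\E[p_ip_j]$ for the law of two replicas. Our first result is the sharp form of \eqref{eq.tanguy}.

\begin{thm}\label{thm.upper}
Let $0<\beta<\infty$. For every mean and every covariance,
\begin{equation}\label{eq.upper}
\Var(\log Z_\beta)\leq 2D(\beta)\leq\log\sum_{i,j}\nu_i\nu_je^{\beta^2M_{ij}}.
\end{equation}
Moreover,
\begin{equation}\label{eq.replicas}
\Var(\log Z_\beta)+\KL(\pi\,|\,\nu\otimes\nu)\leq\beta^2\sum_{i,j}\pi_{ij}M_{ij}.
\end{equation}
\end{thm}

\begin{rem}
\begin{enumerate}
\item Equality holds throughout when $n=1$, and asymptotically for the Sherrington--Kirkpatrick (SK) model at high temperature. The right hand side of \eqref{eq.replicas} is the Poincar\'e bound. Thus the deficit in Poincar\'e's inequality is at least the mutual information between two replicas.
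\item The closest earlier result is due to Schertzer \cite{Sch}, who deduces from a convexity theorem of W.-K. Chen \cite{Chen} that $\Var(\log Z_\beta)$ is at most $2(\log\E Z_\beta-\E\log Z_\beta)$ and at most $\log(\E Z_\beta^2/(\E Z_\beta)^2)$. These bounds involve the annealed measure, proportional to $\E e^{\beta X_i}$. When it coincides with $\nu$, as in the SK model without external field, \eqref{eq.upper} already follows from \cite{Chen}. In general $D(\beta)$ may tend to $0$ while both annealed bounds diverge (see Section~\ref{sec.upper}).
\end{enumerate}
\end{rem}

Our main result is the converse. It holds at every temperature, zero included.

\begin{thm}\label{thm.converse}
Let $0<\beta\leq\infty$ and $0<\kappa<1$. The mean and the covariance being arbitrary, assume that $\lambda>0$ satisfies
\begin{equation}\label{eq.hyp}
\lambda^2\big(\Var(F_\beta)+\beta^{-2}\big)\leq\kappa^2.
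\end{equation}
\begin{enumerate}
\item With $C_\kappa$ depending only on $\kappa$,
\[
B(\lambda)\leq C_\kappa\,\lambda^2\,\Var(F_\beta).
\]
\item For $1<q<1/\kappa$ there is a probability vector $\nu'\leq C_{\kappa,q}\,\nu$ whose planted density $h'_\lambda$ satisfies $\|h'_\lambda\|_{L^q(\gamma)}\leq C_{\kappa,q}$, with $C_{\kappa,q}$ depending only on $\kappa$ and $q$. In particular, if $\kappa<1/2$,
\[
\sum_{i,j}\nu'_i\nu'_je^{\lambda^2M_{ij}}\leq C_{\kappa,2}^2.
\]
\end{enumerate}
The first assertion is false for every $\kappa>1$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item In words, a superconcentrated field is one whose states can be planted with a large strength without being seen. Equivalently, any test which detects the planted state with errors tending to $0$ gives the lower bound $\Var(F_\beta)\geq(1-o(1))\lambda^{-2}-\beta^{-2}$.
\item Take $0<m<1$, $\beta<\infty$, $\lambda=m\beta$ and $\kappa^2=(1+m^2)/2$. Either \eqref{eq.hyp} holds or $\Var(\log Z_\beta)\geq(1-m^2)/2$. Hence, for every field,
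\[
c_m\min\big(1,B(m\beta)\big)\leq\Var(\log Z_\beta)\leq2D(\beta),
\]
with $c_m>0$ depending only on $m$.
\item The classical lower bound in terms of $\nu$ is $\sum_{i,j}\nu_i\nu_jM_{ij}\leq\Var(F_\beta)$, which comes from the first Wiener chaos. The second assertion replaces this first moment by an exponential one.
\item Two earlier works are close in spirit. Ding, Eldan and Zhai \cite{DEZ} shift the noise along states to show that superconcentration forces many nearly orthogonal states, and they prove $\Var(F_\infty)\geq c/\log n$ for centered fields with unit variances. Aronow and Lopatto \cite{AL} use the gauge symmetry of the SK model to show that the upper tail of its free energy is exponential at the scale $(\Var(F_\beta)+\beta^{-2})^{1/2}$. Without symmetry this tail bound fails, and our proof has to select a subsystem for which it holds.
\end{enumerate}
\end{rem}

We record three consequences of the method. The first identifies, up to the endpoint, when $\log Z_\beta$ is asymptotically deterministic.

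\begin{prop}\label{prop.proba}
Consider a sequence of fields and of finite inverse temperatures $\beta$.
\begin{enumerate}
\item If $B(\beta)\to0$, then $\log Z_\beta$ minus its median tends to $0$ in probability.
\item If $\log Z_\beta$ minus its median tends to $0$ in probability, then $B(m\beta)\to0$ for every fixed $0<m<1$. This may fail for $m=1$.
\end{enumerate}
\end{prop}

Call a field \emph{homogeneous} if its law is invariant under a transitive group of permutations of the states. Then $\nu$ is uniform at all temperatures and $R(\lambda)=\log(n^{-2}\sum_{i,j}e^{\lambda^2M_{ij}})$ is explicit.

\begin{prop}\label{prop.homogeneous}
For a homogeneous field and $0<\beta<\infty$,
\[
c\min\big(1,R(\beta/3)\big)\leq\Var(\log Z_\beta)\leq R(\beta),
\]
with $c>0$ universal. Moreover, for a homogeneous field and $0<\beta\leq\infty$, condition \eqref{eq.hyp} with $\kappa<1$ implies $\Var(F_\lambda)\leq C_\kappa\Var(F_\beta)$.
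\end{prop}

\begin{prop}\label{prop.convex}
Let $f:\R^d\to\R$ be convex and in $L^2(\gamma)$, and let $G,G'$ be independent with law $\gamma$. Then, with $C$ universal,
\[
d_{\rm TV}\big(G+\nabla f(G'),\,G\big)\leq C\sqrt{\Var_\gamma(f)}.
\]
\end{prop}

Section two fixes the notation and lists the classical results we need. The proofs occupy section three. The examples of section four, taken from spin glass theory, establish the optimality statements.

\section{Framework and tools}

\subsection{Free energy and planted measures}

When $\beta<\infty$ we absorb it into the field. We write $a_i=\beta v_i$ and regard
\[
\ell_i(x)=\beta b_i+\langle a_i,x\rangle,\qquad Z=\sum_ie^{\ell_i},\qquad f=\log Z,\qquad p_i=e^{\ell_i-f}
\]
as functions on $\R^d$. The function $f$ is convex, its derivatives are bounded, and $\nabla f=\sum_ip_ia_i$. Adding the same constant to all the $\ell_i$ changes neither $p$ nor $\nu$. Put
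\[
e_a(x)=e^{\langle a,x\rangle-|a|^2/2},\qquad\gamma_a=e_a\gamma .
\]
Thus $\gamma_a$ is the law of $G+a$, and $h_{m\beta}=\sum_i\nu_ie_{ma_i}$. Norms $\|\cdot\|_q$ refer to $\gamma$.

The \emph{$k$-fold product} of a field is the field $X^1_{i_1}+\dots+X^k_{i_k}$ built from $k$ independent copies. Its averaged Gibbs measure is $\nu^{\otimes k}$ and its planted density is $h_\lambda^{\otimes k}$. Passing to this product therefore multiplies $\Var(F_\beta)$, $B(\lambda)$ and $\log\|h_\lambda\|_q$ by $k$.

By the Cauchy--Schwarz inequality, for any Borel set $U$,
\begin{equation}\label{eq.hellinger}
\frac12\|h_\lambda-1\|_1\leq\sqrt{2B(\lambda)},\qquad e^{-B(\lambda)}\leq\gamma(U)^{1/2}+\Big(\int_{U^c}h_\lambda\,d\gamma\Big)^{1/2}.
\end{equation}

\subsection{Semigroup interpolation}

Let $(P_t)_{t\geq0}$ be the Ornstein--Uhlenbeck semigroup; our reference is \cite{BGL}. For a random vector $Y$, write $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,G'$, where $G'$ has law $\gamma$ and is independent of everything else. Since $\nabla P_t=e^{-t}P_t\nabla$ and $P_t$ is reversible, the usual representation of the variance reads
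\begin{equation}\label{eq.variance}
\Var_\gamma(f)=2\int_0^\infty\!\!\int|\nabla P_tf|^2d\gamma\,dt=2\int_0^\infty e^{-2t}\,\E\big|\E[\nabla f(G)\,|\,G_t]\big|^2dt.
\end{equation}
Certain entropies admit a representation of the same shape.

\begin{lem}\label{lem.entropy}
Let $k>0$ and $a\in\R^d$. If $Y$ has law $\mu$ proportional to $e^{-kf}\gamma_a$, then
\[
\KL(\mu\,|\,\gamma_a)=k^2\int_0^\infty e^{-2t}\,\E\big|\E[\nabla f(Y)\,|\,Y_t]\big|^2dt.
\]
\end{lem}

\begin{proof}
The density $u$ of $Y-a$ with respect to $\gamma$ satisfies $\nabla u=-ku\nabla f(\cdot+a)$. De Bruijn's identity gives
\[
\KL(\mu\,|\,\gamma_a)=\int_0^\infty\!\!\int\frac{|\nabla P_tu|^2}{P_tu}\,d\gamma\,dt
=k^2\int_0^\infty e^{-2t}\int\Big|\frac{P_t\big(u\nabla f(\cdot+a)\big)}{P_tu}\Big|^2P_tu\,d\gamma\,dt.
\]
By reversibility, $Y_t-e^{-t}a$ has density $P_tu$, and the last quotient, evaluated at this point, equals $\E[\nabla f(Y)\,|\,Y_t]$.
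\end{proof}

\subsection{Convexity}

Pr\'ekopa's theorem \cite{Pre} states that a marginal of a log-concave function is log-concave. Chen's theorem \cite[Theorem 1]{Chen} states that if $\phi:\R^d\to\R$ is convex and $\int e^{q\phi}d\gamma<\infty$ for all $q>0$, then $q\mapsto q^{-1}\log\int e^{q\phi}d\gamma$ is convex.

We use the latter only once, for $\phi=\log h_\lambda$. The function of $q$ then vanishes at $1$, has derivative $D(\lambda)$ there, and equals $R(\lambda)/2$ at $2$. Hence
\begin{equation}\label{eq.chen}
2D(\lambda)\leq R(\lambda).
\end{equation}

\section{The variance bound and its converse}

\subsection{Conditioning on replicas}\label{sec.upper}

The idea is to reveal one replica, then two, inside the conditional expectation of \eqref{eq.variance}.

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Given $G$, let $\tau,\tau'$ be independent with law $p(G)$. Put $z_i=\int e^{\ell_i}d\gamma$, so that $e^{\ell_i}=z_ie_{a_i}$. The laws of $G$ given $\tau=i$, and given $(\tau,\tau')=(i,j)$, are
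\[
\mu_i=\frac{z_i}{\nu_i}\,e^{-f}\gamma_{a_i},\qquad
\mu_{ij}=\frac{z_iz_je^{\langle a_i,a_j\rangle}}{\pi_{ij}}\,e^{-2f}\gamma_{a_i+a_j}.
\]
Set
\begin{equation}\label{eq.ri}
r_i=\log\frac{z_i}{\nu_i}=-\log\int e^{-f}d\gamma_{a_i}.
\end{equation}
Since $\sum_i\nu_i\mu_i=\sum_{i,j}\pi_{ij}\mu_{ij}=\gamma$ and both marginals of $\pi$ are $\nu$,
\begin{align*}
\mathcal E_1&:=\sum_i\nu_i\,\KL(\mu_i\,|\,\gamma_{a_i})=\sum_i\nu_ir_i-\int f\,d\gamma,\\
\mathcal E_2&:=\sum_{i,j}\pi_{ij}\,\KL(\mu_{ij}\,|\,\gamma_{a_i+a_j})=2\mathcal E_1+\sum_{i,j}\pi_{ij}\langle a_i,a_j\rangle-\KL(\pi\,|\,\nu\otimes\nu).
\end{align*}
On the other hand, Lemma \ref{lem.entropy} gives
\begin{align*}
\mathcal E_1&=\int_0^\infty e^{-2t}\,\E\big|\E[\nabla f(G)\,|\,G_t,\tau]\big|^2dt,\\
\mathcal E_2&=4\int_0^\infty e^{-2t}\,\E\big|\E[\nabla f(G)\,|\,G_t,\tau,\tau']\big|^2dt.
\end{align*}
The $L^2$ norm of a conditional expectation increases with the $\sigma$-field. Comparing with \eqref{eq.variance}, we get $\Var_\gamma(f)\leq2\mathcal E_1$ and $4\mathcal E_1\leq\mathcal E_2$. Thus
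\begin{equation}\label{eq.chain}
\Var_\gamma(f)\leq2\mathcal E_1\leq\mathcal E_2-2\mathcal E_1,
\end{equation}
which proves \eqref{eq.replicas}.

In view of \eqref{eq.chen} and \eqref{eq.chain}, it remains to show that $\mathcal E_1\leq D(\beta)$. Let $W$ be a Brownian motion in $\R^d$ independent of $\tau$. Let $V_s=sa_\tau+W_s$ and let $u_s$ be the conditional expectation of $a_\tau$ given $V$ up to time $s$. By Bayes' formula, $u_s$ is the gradient at $V_s$ of $\log\sum_i\nu_ie^{\langle a_i,\cdot\rangle-s|a_i|^2/2}$, and it is bounded. The innovation process $\widetilde W_s=V_s-\int_0^su_{s'}ds'$ is a Brownian motion in the filtration of $V$, and It\^o's formula yields
\[
\log h_\beta(V_1)=\int_0^1\langle u_s,d\widetilde W_s\rangle+\frac12\int_0^1|u_s|^2ds.
\]
As $V_1$ has law $h_\beta\gamma$, we obtain $D(\beta)=\frac12\E\int_0^1|u_s|^2ds$.

Given $\tau=i$, the process $u$ is adapted to $W$ and $\widetilde W_1=a_i+W_1-\int_0^1u_sds$. By Girsanov's theorem,
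\[
e^{-r_i}=\E\Big[\exp\Big(-f(\widetilde W_1)+\int_0^1\langle u_s,dW_s\rangle-\frac12\int_0^1|u_s|^2ds\Big)\,\Big|\,\tau=i\Big].
\]
Jensen's inequality gives $r_i\leq\E\big[f(\widetilde W_1)+\frac12\int_0^1|u_s|^2ds\,\big|\,\tau=i\big]$. Averaging over $i$, we conclude that $\sum_i\nu_ir_i\leq\int f\,d\gamma+D(\beta)$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The last step is a standard use of the F\"ollmer drift and of the Bou\'e--Dupuis formula \cite{BD,Leh}. It compares an entropic transport cost with a Gaussian channel; see \cite{MMSE} for work on such comparisons.
\item Suppose that $f$ satisfies the criterion of \cite{Tan}, namely $\int\Gamma_2(P_tf)d\gamma\leq\int\Gamma(P_tf)d\gamma+\psi(t)$, where $\Gamma(f)=|\nabla f|^2$ and $\Gamma_2(f)=\|{\rm Hess}f\|_2^2+|\nabla f|^2$. The Poincar\'e deficit equals $2\int_0^\infty\!\int(\Gamma_2-\Gamma)(P_tf)d\gamma\,dt$. So \eqref{eq.replicas} shows that every admissible $\psi$ satisfies $2\int_0^\infty\psi(t)dt\geq\KL(\pi\,|\,\nu\otimes\nu)$.
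\item With the annealed measure $\nu^{\rm an}_i=z_i/\E Z_\beta$, we have
\[
\mathcal E_1=\log\E Z_\beta-\E\log Z_\beta-\KL(\nu\,|\,\nu^{\rm an}).
\]
Hence \eqref{eq.chain} is never worse than the first bound of \cite{Sch} quoted above.
\item Take $\beta=1$, $X_1=0$ and $X_2=sG-s^2/4$, with $d=1$ and $s\to\infty$. Both annealed bounds are of order $s^2$. However $\nu_2\leq\E e^{X_2/4}=e^{-s^2/32}$, so $2D(1)\leq\nu_2s^2\to0$ by convexity of the entropy. Since $\nu_2\geq\frac12\Prob(G>s/4)$, we also have $R(1/3)\to\infty$. The passage from $\nu$ to $\nu'$ in Theorem \ref{thm.converse} is therefore necessary.
\end{enumerate}
\end{rem}

\subsection{A comparison in the convex order}

The first ingredient of the converse is that tilting $\gamma$ by a fractional power of the partition function spreads it more than planting does.

\begin{prop}\label{prop.order}
Let $\beta<\infty$, $0<m\leq1$, and put
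\[
\rho_i=\int p_iZ^md\gamma,\qquad g=\sum_i\rho_ie_{ma_i}.
\]
For every convex $\phi$ of class $C^2$ which, together with its first two derivatives, grows at most exponentially,
\[
\int\phi\,g\,d\gamma\leq\int\phi\,Z^md\gamma.
\]
Consequently $\|g\|_q\leq\|Z^m\|_q$ for every $1<q<\infty$.
\end{prop}

\begin{proof}
For $0\leq s\leq1$ let $\zeta_i=sx+(1-s)ma_i+\sqrt{1-s^2}\,y$ and
\[
\Theta(s)=\sum_i\iint\phi(\zeta_i)\,p_i(x)Z(x)^m\,d\gamma(x)d\gamma(y).
\]
The function $\Theta$ is continuous, and we have to prove $\Theta(0)\leq\Theta(1)$. For $s<1$,
\[
\Theta'(s)=\sum_i\iint\Big\langle\nabla\phi(\zeta_i),\,x-ma_i-\frac{s}{\sqrt{1-s^2}}\,y\Big\rangle\,p_iZ^m\,d\gamma\,d\gamma.
\]
Integrate by parts in $x$ and in $y$. The two terms $\pm s\Delta\phi(\zeta_i)$ cancel. Since $\nabla(p_iZ^m)=(a_i-(1-m)\nabla f)\,p_iZ^m$, there remains
\[
\Theta'(s)=(1-m)\iint\sum_ip_i\big\langle\nabla\phi(\zeta_i),a_i-\nabla f\big\rangle\,Z^m\,d\gamma\,d\gamma.
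\]
Let $\bar\zeta=\sum_ip_i\zeta_i$. As $\sum_ip_i(a_i-\nabla f)=0$, we may replace $\nabla\phi(\zeta_i)$ by $\nabla\phi(\zeta_i)-\nabla\phi(\bar\zeta)$. Now $\zeta_i-\bar\zeta=(1-s)m(a_i-\nabla f)$ and $\nabla\phi$ is monotone, so each term is nonnegative. Hence $\Theta'\geq0$.

The function $\log g$ is convex, with bounded first and second derivatives. We may thus take $\phi=g^{q-1}$, and H\"older's inequality gives $\|g\|_q^q\leq\|g\|_q^{q-1}\|Z^m\|_q$.
\end{proof}

\begin{rem}
To first order as $m\to0$, this is the covariance inequality of Hu \cite{Hu} for the convex functions $f$ and $\phi$. It goes in the direction opposite to Harg\'e's inequality \cite{Har}, which concerns log-concave tilts and involves their barycenter. What matters here is that the whole law of the tilted replica is retained.
\end{rem}

\subsection{Selecting a subsystem with exponential tails}

Proposition \ref{prop.order} requires moments of $Z^m$, which the variance of $f$ does not control. We now show that they can be controlled after deleting some states. For $A\subset\{1,\dots,n\}$ put $Z_A=\sum_{i\in A}e^{\ell_i}$, and let
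\[
S(x)=\int\min(1,Ze^{-x})\,d\gamma,\qquad x\in\R.
\]
The next lemma turns a decay of $S$ between two levels into a decay at all higher levels.

\begin{lem}\label{lem.selection}
Let $\theta,y>0$. There is a set $A$ such that
\begin{gather*}
\sum_{i\in A}\int p_i\min(1,Z)\,d\gamma\geq S(0)-e^{\theta y}S(y),\\
\gamma(Z_A\geq e^x)\leq e^{-\theta x}\quad\text{for all }x\geq y.
\end{gather*}
\end{lem}

\begin{proof}
For $w\in\R^n$ define
\[
Z^{(w)}=\sum_ie^{\ell_i-w_i},\qquad\omega_i(w)=\int\frac{e^{\ell_i-w_i}}{\max(1,Z^{(w)})}\,d\gamma.
\]
Then $\omega_i(0)=\int p_i\min(1,Z)d\gamma>0$ and $\sum_i\omega_i(w)=\int\min(1,Z^{(w)})d\gamma$. The function $\log Z^{(w)}(x)$ is jointly convex in $(x,w)$, and so is its positive part. By Pr\'ekopa's theorem, each $\omega_i$ is log-concave.

Let $\chi(z)=z$ on $[0,1]$ and $\chi(z)=1+\log z$ for $z\geq1$. The function $\Phi(w)=\int\chi(Z^{(w)})d\gamma$ is nonnegative and $C^1$, with $\partial_i\Phi=-\omega_i$. Put $\delta=e^{-\theta y}$. On $[y,\infty)^n$ the function
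\[
w\longmapsto\Phi(w)+\delta\sum_i\omega_i(0)w_i
\]
tends to infinity at infinity, so it has a minimizer $w$. At this point $\omega_i(w)\leq\delta\omega_i(0)$ for all $i$, with equality whenever $w_i>y$.

Set $A=\{i:w_i=y\}$. Since $Z^{(w)}\leq Ze^{-y}$,
\[
\delta\sum_{i\notin A}\omega_i(0)=\sum_{i\notin A}\omega_i(w)\leq S(y).
\]
As $\sum_i\omega_i(0)=S(0)$, the first assertion follows.

For $r\geq1$, log-concavity along the ray through $w$ gives $\omega_i(rw)\leq\delta^r\omega_i(0)$. Moreover $Z^{(rw)}\geq e^{-ry}Z_A$. Therefore
\[
\gamma(Z_A\geq e^{ry})\leq\gamma(Z^{(rw)}\geq1)\leq\sum_i\omega_i(rw)\leq\delta^r=e^{-\theta ry}.\qedhere
\]
\end{proof}

Combining the two ingredients, we obtain the following statement.

\begin{prop}\label{prop.key}
Let $\beta<\infty$, $0<m\leq1$, $q>1$, $0<\alpha<1$ and $K,\eta>0$. Put $\theta=qm/\alpha$. Assume that
\begin{equation}\label{eq.gap}
S(x_0)-e^{\theta y}S(x_0+y)\geq\eta\quad\text{for some }x_0\in\R\text{ and }0<y\leq K/\theta.
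\end{equation}
Then, with $C$ depending only on $q,\alpha,K,\eta$, there is a probability vector $\nu'\leq C\nu$ such that $\|\sum_i\nu'_ie_{ma_i}\|_q\leq C$. Furthermore $B(m\beta)\leq C$.
\end{prop}

\begin{proof}
Subtracting $x_0$ from all the $\ell_i$, we may assume $x_0=0$. Take $A$ from Lemma \ref{lem.selection} and write $\omega_i=\int p_i\min(1,Z)d\gamma$. Then $\omega_i\leq\nu_i$ and $\sum_{i\in A}\omega_i\geq\eta$.

Since $\theta y\leq K$, we have $\gamma(Z_A\geq e^x)\leq e^{K-\theta x}$ for every real $x$. Hence $\log Z_A$ is stochastically dominated by $(K+\xi)/\theta$, with $\xi$ a standard exponential variable, and
\[
\int Z_A^{qm}d\gamma\leq\E e^{\alpha(K+\xi)}\leq\frac{e^K}{1-\alpha}.
\]
Apply Proposition \ref{prop.order} to the field restricted to $A$. Because $m\leq1$ and $Z_A\leq Z$, its coefficients satisfy
\[
\rho_i=\int e^{\ell_i}Z_A^{m-1}d\gamma\geq\int p_iZ^md\gamma\geq\omega_i,\qquad i\in A.
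\]
It follows that $\|\sum_{i\in A}\omega_ie_{ma_i}\|_q\leq e^K/(1-\alpha)$. Normalizing $(\omega_i)_{i\in A}$ gives $\nu'\leq\nu/\eta$, and $h'=\sum_i\nu'_ie_{ma_i}$ satisfies $\|h'\|_q\leq e^K/(\eta(1-\alpha))$.

Finally, with $\epsilon=(q-1)/(q-\frac12)$, H\"older's inequality gives
\[
1=\int h'd\gamma\leq\Big(\int\sqrt{h'}\,d\gamma\Big)^{\epsilon}\Big(\int (h')^qd\gamma\Big)^{1-\epsilon}.
\]
Since $h_{m\beta}\geq\eta h'$, this bounds $\int\sqrt{h_{m\beta}}\,d\gamma$ from below.
\end{proof}

\subsection{From the variance to the planted measure}

Let $\xi$ be a standard exponential variable independent of $G$. We borrow from \cite{AL} the idea of adjoining it to the free energy. The variable $Y=f(G)+\xi$ has a continuous law, and
\begin{equation}\label{eq.Y}
\Prob(Y>x)=S(x),\qquad\Var(Y)=\Var_\gamma(f)+1.
\end{equation}

\begin{lem}\label{lem.gap}
For $0<\alpha<1$ there are $K,\eta>0$, depending only on $\alpha$, such that \eqref{eq.gap} holds whenever $\theta>0$ and $\theta^2\Var(Y)\leq\alpha^2$.
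\end{lem}

\begin{proof}
Choose $K$ and $\eta$ so that $(1-2\eta)\int_0^Kue^{-u}du>\alpha^2$. If \eqref{eq.gap} fails, then $S(x+y)\geq e^{-\theta y}(S(x)-\eta)$ for all $x$ and all $0<y\leq K/\theta$. Let $Y'$ be an independent copy of $Y$. Since $\E S(Y)=1/2$,
\[
\Var(Y)=\E(Y'-Y)_+^2=\int_0^\infty2y\,\E S(Y+y)\,dy\geq\frac{1-2\eta}{\theta^2}\int_0^Kue^{-u}du>\frac{\alpha^2}{\theta^2}.
\]
This contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.converse}]
Fix $1<q<1/\kappa$ and suppose first that $\beta<\infty$. Put $m=\lambda/\beta$. By \eqref{eq.Y}, condition \eqref{eq.hyp} reads $m^2\Var(Y)\leq\kappa^2$; in particular $m<1$. Let $\alpha=\sqrt{q\kappa}<1$ and $\theta=qm/\alpha$. Then
\[
\theta^2\Var(Y)\leq\frac{q^2\kappa^2}{\alpha^2}=\alpha^2.
\]
Lemma \ref{lem.gap} and Proposition \ref{prop.key} give assertion (2), as well as $B(\lambda)\leq C_{\kappa,q}$.

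As $\beta\to\infty$, we have $0\leq F_\beta-F_\infty\leq\beta^{-1}\log n$, and the averaged Gibbs measures converge. So if \eqref{eq.hyp} holds at $\beta=\infty$, it holds for large finite $\beta$ with $(\kappa+1/q)/2$ in place of $\kappa$. Taking a subsequential limit of the vectors $\nu'$ extends both conclusions to $\beta=\infty$.

Choosing $q=\kappa^{-1/2}$, we have found a constant $B_\kappa$ such that \eqref{eq.hyp} implies $B(\lambda)\leq B_\kappa$, for every field. Products turn this into a linear bound. Let $u=\lambda^2\Var(F_\beta)$ and $\kappa_1=(1+\kappa)/2$. If $u>0$, set
\begin{equation}\label{eq.k}
k=1+\Big\lfloor\frac{\kappa_1^2-\kappa^2}{u}\Big\rfloor.
\end{equation}
The $k$-fold product satisfies \eqref{eq.hyp} with $\kappa_1$ in place of $\kappa$. Thus
\[
B(\lambda)\leq\frac{B_{\kappa_1}}{k}\leq\frac{B_{\kappa_1}}{\kappa_1^2-\kappa^2}\,u.
\]
If $u=0$, every $k$ is admissible and $B(\lambda)=0$. This proves (1). Its failure for $\kappa>1$ is Proposition \ref{prop.rem} below.
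\end{proof}

\subsection{Proof of the three consequences}

\begin{proof}[Proof of Proposition \ref{prop.proba}]
(1) Write $h=h_\beta$. By \eqref{eq.hellinger}, $\|h-1\|_1\to0$. Suppose the conclusion fails. Along a subsequence there are then fixed $u,\epsilon>0$, and levels $x$ depending on the field, such that
\[
\gamma(f>x+u)\geq\epsilon,\qquad\gamma(f<x-u)\geq\epsilon.
\]
By \eqref{eq.ri}, $\nu_ie_{a_i}=p_ie^{f-r_i}$. Hence $d_i=\nu_ie_{a_i}-p_i$ has the sign of $f-r_i$. Also $\int d_i\,d\gamma=0$ and $\sum_id_i=h-1$. Therefore
\begin{equation}\label{eq.cross}
\sum_i\int\big(1_{\{f>x\}}-1_{\{r_i>x\}}\big)d_i\,d\gamma=\int_{\{f>x\}}(h-1)\,d\gamma\longrightarrow0,
\end{equation}
and every integrand on the left is nonnegative.

Let $g=\sum_{i:\,r_i\leq x}\nu_ie_{a_i}$. If $r_i\leq x$ and $f>x+u$, then $d_i\geq(1-e^{-u})\nu_ie_{a_i}$. If $r_i>x$ and $f<x-u$, then $-d_i\geq(e^u-1)\nu_ie_{a_i}$. So \eqref{eq.cross} implies
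\[
\int_{\{f>x+u\}}g\,d\gamma\to0,\qquad\int_{\{f<x-u\}}(h-g)\,d\gamma\to0.
\]
Put $\Psi(z)=\gamma(g\leq z)$ and fix $0<\delta<1/2$. As $g\leq h$ and $h\to1$ in $L^1$, we obtain
\[
\liminf\Psi(\delta)\geq\epsilon,\qquad\limsup\Psi(1-\delta)\leq1-\epsilon,\qquad\Psi(1+\delta)\to1.
\]
But $g$ is convex, so $\Psi$ is log-concave by Pr\'ekopa's theorem, and
\[
\Psi(1-\delta)\geq\Psi(\delta)^{2\delta}\,\Psi(1+\delta)^{1-2\delta}.
\]
Thus $1-\epsilon\geq\epsilon^{2\delta}$, which is false for small $\delta$.

(2) Normalize the median of $f$ to be $0$ and fix $k$. For the $k$-fold product, $S(0)\to1$ and $S(1)\to e^{-1}$. Apply Proposition \ref{prop.key} with
\[
q=m^{-1/3},\quad\alpha=\theta=m^{1/3},\quad x_0=0,\quad y=K=1,\quad\eta=\tfrac12(1-e^{\theta-1}).
\]
We get $\limsup kB(m\beta)\leq C$, where $C$ depends only on $m$. Since $k$ is arbitrary, $B(m\beta)\to0$. The case $m=1$ is treated in Section \ref{sec.rem}.
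\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.homogeneous}]
Assume \eqref{eq.hyp}, let $1<q<1/\kappa$, and take $\nu'$ from Theorem \ref{thm.converse}. Since $h'_\lambda(G)=\sum_i\nu'_ie^{\lambda X_i}/\E e^{\lambda X_i}$, the norm $\|h'_\lambda\|_q$ does not change when the symmetry group acts on $\nu'$. The average of $\nu'$ over the group is uniform, so $\|h_\lambda\|_q\leq C_{\kappa,q}$.

Products of a homogeneous field are homogeneous. Using \eqref{eq.k} with $\kappa_1=(\kappa+1/q)/2$, we deduce as before that
\begin{equation}\label{eq.renyi}
\log\|h_\lambda\|_q\leq C'_{\kappa,q}\,\lambda^2\Var(F_\beta).
\end{equation}
If $\Var(\log Z_\beta)\leq1$, this applies with $\lambda=\beta/3$, $\kappa=\sqrt2/3<1/2$ and $q=2$, and gives $R(\beta/3)\leq C\Var(\log Z_\beta)$. Together with Theorem \ref{thm.upper}, this proves the first assertion.

For the second one, apply Theorem \ref{thm.upper} at inverse temperature $\lambda$, where the averaged Gibbs measure is again uniform. With Jensen's inequality, it yields
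\[
\lambda^2\Var(F_\lambda)\leq2D(\lambda)\leq\frac{2q}{q-1}\log\|h_\lambda\|_q.
\]
We conclude by \eqref{eq.renyi} with $q=\kappa^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.convex}]
If $f$ is a maximum of finitely many affine functions, then $f(G)$ is the $F_\infty$ of a field, and $G+\nabla f(G')$ has law $h_1\gamma$. When $\Var_\gamma(f)\leq1/4$, the claim follows from Theorem \ref{thm.converse} with $\lambda=1$, $\kappa=1/2$, and from \eqref{eq.hellinger}. Otherwise it is trivial.

In general, let $f_k$ be the maximum of supporting affine functions of $f$ at the first $k$ points of a dense sequence. Then $f_k\uparrow f$ pointwise and in $L^2(\gamma)$. Moreover $\nabla f_k\to\nabla f$ at every point where all these functions are differentiable \cite[Theorem 24.5]{Roc}, hence almost everywhere. By dominated convergence, the law of $G+\nabla f_k(G')$ converges in total variation to that of $G+\nabla f(G')$.
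\end{proof}

\begin{rem}
Convexity is essential, as $f(x)=\epsilon\sin(x/\epsilon)$ shows. Also, Proposition \ref{prop.convex} cannot be reversed. For $f(x)=|x|$ on $\R^d$, the variance tends to $1/2$ as $d\to\infty$, whereas $\nabla f(G')$ is uniform on the sphere and $R(\lambda)\leq\lambda^4/(2d)$. So the lower bound given by Theorem \ref{thm.converse} need not be of the right order at low temperature.
\end{rem}

\section{Applications in spin glass theory}

\subsection{Random Energy Model}\label{sec.rem}

Here $n=2^N$, the $X_i$ are independent standard Gaussian variables, and $\lambda_n=\sqrt{2\log n}$. The measure $\nu$ is uniform and $h_\lambda(G)=Z_\lambda/\E Z_\lambda$. Let $\varphi$ be the standard Gaussian density and define $u_n\sim\lambda_n$ by $n\varphi(u_n)=u_n$. We use two results of Bovier, Kurkova and L\"owe \cite{BKL}.
\begin{itemize}
\item If $\beta=\lambda_n$, then $Z_\beta/\E Z_\beta\to1/2$ in probability.
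\item If $\beta=b\lambda_n$ with $b>1$ fixed, then $e^{-\beta u_n}Z_\beta$ converges in law to a positive stable variable of index $1/b$.
\end{itemize}
In the first case $\log Z_\beta$ is asymptotically deterministic, while $B(\beta)\to\frac12\log2$. Thus $m=1$ is not allowed in Proposition \ref{prop.proba}. The second case shows that the threshold in Theorem \ref{thm.converse} cannot be raised.

\begin{prop}\label{prop.rem}
In the Random Energy Model, let $b>1$, $\beta=b\lambda_n$ and $\lambda=\sqrt b\,\lambda_n$. Then $B(\lambda)\to\infty$ and
\[
\lambda^2\big(\Var(F_\beta)+\beta^{-2}\big)\longrightarrow\frac1b\Big(1+\frac{\pi^2}6(b^2-1)\Big).
\]
The limit tends to $1$ as $b\downarrow1$.
\end{prop}

\begin{proof}
For the first claim use \eqref{eq.hellinger} with $U=\{x:\max_ix_i>(\lambda+\lambda_n)/2\}$.

The logarithm of a positive stable variable of index $1/b$ has variance $\frac{\pi^2}6(b^2-1)$. It therefore suffices to check that $(\log Z_\beta-\beta u_n)^2$ is uniformly integrable. From below, $\log Z_\beta-\beta u_n\geq\beta(\max_iX_i-u_n)$, and the normalized maximum has bounded moments of every order \cite{Pic}.

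From above, put $T=e^{\beta(X_1-u_n)}$ and $\alpha=1/(2b)$. Since $n\varphi(u_n+x)\leq u_ne^{-u_nx}$, we have for $K\geq1$ and large $n$
\begin{align*}
\Prob(e^{-\beta u_n}Z_\beta\geq K)&\leq n\,\E\min(1,T/K)\leq K^{-\alpha}\,n\,\E\min(T,T^\alpha)\\
&\leq K^{-\alpha}\Big(\frac{u_n}{\beta-u_n}+\frac{u_n}{u_n-\alpha\beta}\Big).
\end{align*}
The last factor is bounded as $n\to\infty$.
\end{proof}

\begin{rem}
At zero temperature, Theorem \ref{thm.converse} gives $\liminf\lambda_n^2\Var(F_\infty)\geq1$ for this model, and the true limit is $\pi^2/6$. We do not know the best threshold in \eqref{eq.hyp} when only $\beta=\infty$ is considered; it lies between $1$ and $\pi/\sqrt6$.
\end{rem}

\subsection{SK model}

We use the normalization of \cite{Tan}: the states are the $\sigma\in\{-1,1\}^N$, the field is centered, and $M_{\sigma\sigma'}=\frac1N(\sum_k\sigma_k\sigma'_k)^2$. The critical point is then $\beta=1/\sqrt2$, whereas \eqref{eq.tanguy} stays bounded only for $\beta<1/2$. Let $\pi^*$ be the probability on pairs of states proportional to $e^{\beta^2M_{\sigma\sigma'}}$. Under $\pi^*$, the products $(\sigma_k\sigma'_k)_k$ follow a Curie--Weiss model.

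\begin{prop}
For the SK model with fixed $0<\beta<1/\sqrt2$, and for every $N$,
\[
\Var(\log Z_\beta)+\KL(\pi\,|\,\pi^*)\leq R(\beta)\leq-\frac12\log(1-2\beta^2).
\]
As $N\to\infty$, the variance converges to the right hand side and $\KL(\pi\,|\,\pi^*)\to0$.
\end{prop}

\begin{proof}
Since $\nu$ is uniform, the first inequality is a rewriting of \eqref{eq.replicas}. For the second, with $g$ a standard Gaussian variable,
\[
e^{R(\beta)}=\E\cosh^N\big(\beta g\sqrt{2/N}\big)\leq\E e^{\beta^2g^2}=(1-2\beta^2)^{-1/2}.
\]
By the theorem of Aizenman, Lebowitz and Ruelle \cite{ALR}, suitably centered, $\log Z_\beta$ converges in law to a Gaussian variable. Its variance is $-\frac12\log(1-2\beta^2)$ once the independent diagonal terms, which contribute $\beta^2$, are included. By Fatou's lemma the lower limit of $\Var(\log Z_\beta)$ is at least this value, and both limits follow.
\end{proof}

\begin{rem}
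The bound on the variance alone follows from \cite{Sch}. The additional term identifies the law of two replicas in relative entropy, hence in total variation, in the whole high temperature phase.
\end{rem}

\subsection{Mixed $p$-spin models}

Since the mean is arbitrary in Theorem \ref{thm.converse}, a single test handles all deterministic perturbations of a model at once. Let $H_N$ be the centered field on $\{-1,1\}^N$ with covariance $N\sum_pc_p^2\big(\frac1N\sum_k\sigma_k\sigma'_k\big)^p$, where $0<\sum_pc_p^2<\infty$. Let $Z^0_\lambda$ be its partition function. Its critical inverse temperature $\beta_c$ is the infimum of the $\lambda>0$ such that
\begin{equation}\label{eq.low}
\liminf_{N\to\infty}\frac1N\big(\log\E Z^0_\lambda-\E\log Z^0_\lambda\big)>0.
\end{equation}

\begin{prop}
Let $b_N:\{-1,1\}^N\to\R$ be arbitrary deterministic functions and fix $\beta_c<\beta\leq\infty$. The free energy of $H_N+b_N$ satisfies
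\[
\liminf_{N\to\infty}\Var(F_\beta)\geq\frac1{\beta_c^2}-\frac1{\beta^2},
\]
the right hand side being infinite if $\beta_c=0$.
\end{prop}

\begin{proof}
Let $\lambda$ satisfy \eqref{eq.low}. By Poincar\'e's inequality $\Var(\log Z^0_\lambda)=O(N)$, so $h^0=Z^0_\lambda/\E Z^0_\lambda$ tends to $0$ in probability. With $U=\{h^0>1\}$, both $\gamma(U)$ and $\int_{U^c}h^0d\gamma$ tend to $0$.

The field $H_N$ is homogeneous. Hence $\gamma_{\lambda v_\sigma}(U^c)$ does not depend on $\sigma$, and equals $\int_{U^c}h^0d\gamma$. By \eqref{eq.hellinger}, $B(\lambda)\to\infty$, whatever the averaged Gibbs measure of $H_N+b_N$ may be. Theorem \ref{thm.converse} then shows that, for each $\kappa<1$, condition \eqref{eq.hyp} fails for all large $N$. Let $\kappa\to1$, and then let $\lambda\to\beta_c$ along values satisfying \eqref{eq.low}.
\end{proof}

\end{document}
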